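# The Price of a Wide Neighborhood: Nearly Tight Iteration Bounds for Ai–Zhang Type Methods and a Corrector with Logarithmic Dependence on the Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods of Ai–Zhang type let the products $x_is_i$ fall to about $\tau$ times their mean. Their complexity bounds treat $\tau$ as a constant, although values as small as $10^{-5}$ are used. We show that the polynomial dependence on $1/\tau$ hidden in these bounds is real.

Fix the radius of the neighborhood, and let $\tau\le 1/4$ and $n\ge C\log(n/\tau)$. We construct a linear program with $n$ variables on which the Ai–Zhang method, started on the central path, needs $\sqrt{n/\tau}$ iterations to halve the duality gap, up to a power of $\log(n/\tau)$. If $\tau\log^2(n/\tau)$ is small, the variant with weight $\sqrt n$ needs $\sqrt n/\tau$ iterations in the same sense. Both orders match the upper bounds, and both are exponential in $n$ when $n=\Theta(\log\tau^{-1})$.

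The loss is caused by the search direction. For $\tau\le1/16$ we give a feasible-start predictor-corrector method that takes the largest predictor step in the $l_1$-norm wide neighborhood, uses repeated gap-preserving correctors, and needs only $O(\sqrt n\log\tau^{-1}\log\varepsilon^{-1})$ Newton steps in total.

**Mathematics Subject Classification:** 90C05, 90C51

**Keywords:** Linear programming, Interior-point methods, Wide neighborhood, Lower bounds, Iteration complexity

## 1 Introduction

Primal-dual interior-point methods for linear programming (LP) keep the products $x_is_i$ near their mean $\mu$ while driving $\mu$ to zero. The Mizuno–Todd–Ye (MTY) method [1] works in a narrow neighborhood and needs $O(\sqrt n\log\varepsilon^{-1})$ iterations. Requiring only $x_is_i\ge\tau\mu$ permits longer steps, but the classical bound is then $O(n\log\varepsilon^{-1})$ [1, 2].

Ai and Zhang [3] recovered the factor $\sqrt n$ in a wide neighborhood by giving separate step sizes to the positive and negative parts of $\tau\mu e-xs$. A common variant uses one step size and multiplies the positive part by $\sqrt n$ [4]. Yang and Yin [5] use this variant as a predictor in an $l_1$-norm neighborhood of radius $\beta$, and add a corrector that leaves the duality gap unchanged.

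These analyses regard $\tau$ and $\beta$ as constants. Written out, the feasible-start bounds contain the factor $\sqrt{n/(\beta\tau)}$ or $\sqrt n/(\beta\tau)$, so they deteriorate as the neighborhood widens. The experiments in [5] nevertheless use $\tau=10^{-5}$. Is the deterioration an artifact of the analysis, or does width have a price?

We prove the following, where $\ell\approx\log_2(n/\tau)$ and $n\ge10^4\ell$ in the first two items.

1. There is an LP on which, after one long step from the central path, every gap-monotone method in the neighborhood whose Newton targets raise only products below $\tau\mu$ obeys a trade-off between its number of steps and its centering weights (Theorem 5.1).
2. For fixed $\beta$ and one halving of the gap, the Ai–Zhang bound is tight in both $n$ and $\tau$ up to a power of $\ell$. If $\tau\ell^2\le10^{-8}$, so is the bound for the $\sqrt n$-weighted variant (Corollary 5.2).
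3. For $\tau\le1/16$ and a feasible start, the predictor of [5] with a modified, repeated gap-preserving corrector depends only logarithmically on $1/\tau$ (Theorem 5.3).

Corollary 5.2 also covers the method of [5] with the corrector step $1/\rho$, the smallest considered there. It does not cover the rule of taking the largest corrector step; see Remark 2.

The closest lower bounds we know concern the dependence on $n$. Todd and Ye [6] obtained $\Omega(n^{1/3})$ iterations for a constant-factor gap reduction by long-step methods. Deza, Nematollahi and Terlaky [7] used redundant constraints to force almost $\sqrt n$ turns of the central path. Allamigeon et al. [8] proved an exponential bound in wide neighborhoods, but for a doubly exponential reduction of the gap. Megiddo and Shub [9] showed that trajectories started near the boundary can imitate the simplex method. We know of no earlier lower bound that determines the dependence on $\tau$ for Ai–Zhang directions.

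Our construction repeats a constraint, as in [7]. It approximates a parabola by folding, an idea of Ben-Tal and Nemirovski [10]; compare also [11].

On the algorithmic side, recentering in $O(\sqrt n\log\tau^{-1})$ steps is known from target following [12], and repeated correctors appear in [13, 14]. What Theorem 5.3 adds is an $l_1$ estimate that charges the correctors to the progress of the preceding predictor. The recent long-step method of [15] recenters by a nonlinear solver and lies outside the Newton-step model studied here.

Throughout, $e$ is the all-ones vector, and products, powers and inequalities of vectors are componentwise. We write $u^+=\max\{u,0\}$, $u^-=\min\{u,0\}$ and $\|\cdot\|=\|\cdot\|_2$. All implied constants are absolute unless $\beta$ is said to be fixed. The data of an LP are real numbers.

## 2 Preliminary Discussions and Algorithm

### 2.1 Preliminary discussions

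Consider
$$(P)\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank. Let $F^0$ be the set of feasible $(x,y,s)$ with $x,s>0$. Put $w=xs$ and $\mu=x^Ts/n$. For $0<\tau\le\frac14$, $0<\beta\le\frac12$ and $1\le p\le\infty$, define
$$\mathcal N_p(\tau,\beta)=\{(x,y,s)\in F^0:\ \|(\tau\mu e-w)^+\|_p\le\beta\tau\mu\}.$$
The case $p=2$ is that of [3], and $p=1$ that of [5]. Every such point satisfies $w\ge(1-\beta)\tau\mu e$.

A *step with right-hand side $r$* adds to $(x,y,s)$ the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r.\tag{1}$$
The step size is thus absorbed in $r$. Every move between two points of $F^0$ has this form.

### 2.2 Threshold directions and step sizes

A sequence in $\mathcal N_p(\tau,\beta)$ is a *threshold run* with weights $\gamma_k\ge0$ if
$$\mu_{k+1}\le\mu_k\quad\text{and}\quad r^k\le\gamma_k(\tau\mu_ke-w^k)^+\qquad\text{for all }k.\tag{2}$$
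Nothing else is assumed about how $r^k$ is chosen. The run *opens with a long step* if $r^0$ is a negative multiple of $w^0$ and $\min_iw_i^1\le\tau\mu_1$.

The main examples have $p\in\{1,2\}$ and use
$$r(\alpha,\gamma)=\alpha(\tau\mu e-w)^-+\gamma(\tau\mu e-w)^+ .$$

**M1** ([3]). Choose $(\alpha,\gamma)\in[0,1]^2$ to minimize the new gap, subject to staying in $\mathcal N_p(\tau,\beta)$.

**M2** (the direction of [4, 5]). Use $r(\alpha,\sqrt n\alpha)$ with the largest $\alpha\in[0,1]$ that gives a point of $\mathcal N_p(\tau,\beta)$.

**M3** ([5] with corrector step $1/\rho$). Take a step of M2 with $p=1$. If the result is outside $\mathcal N_1(\tau,\beta/2)$, take the step $r(1/\rho,1)$, where $\rho=\|(\tau\mu e-w)^-\|_1/\|(\tau\mu e-w)^+\|_1$.

For $p\le2$ we have $\|(\tau\mu e-w)^+\|_1\le\sqrt n\beta\tau\mu$, and hence
$$e^Tr(\alpha,\gamma)\le-\tfrac34\alpha n\mu+\gamma\sqrt n\beta\tau\mu,\qquad e^Tr(\alpha,\sqrt n\alpha)\le-\tfrac58\alpha n\mu.\tag{3}$$
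A step changes the gap by $e^Tr$, and the corrector of M3 has $e^Tr=0$. So all three methods produce threshold runs.

### 2.3 Corrector search direction

Define the *level* and the *deficit* of a point of $F^0$ by
$$q=\max\Big\{t>0:\ \sum_i\Big(1-\frac{w_i}{t\mu}\Big)^+\le\frac12\Big\},\qquad D=\frac1\mu\Big\|\Big(\frac\mu4e-w\Big)^+\Big\|_1 .$$
The sum is continuous and nondecreasing in $t$. Therefore $\|(q\mu e-w)^+\|_1=q\mu/2$, and the point lies in $\mathcal N_1(t,\frac12)$ exactly when $t\le q$. Also $D\le n/4$, and $q<\frac14$ if and only if $D>\frac18$.

When $q<\frac14$, set
$$\omega=\frac{q}{3\sqrt D},\qquad P=(1-\omega)(q\mu e-w)^++\omega\Big(\frac\mu4e-w\Big)^+,$$
$$r_c=P+\frac{\|P\|_1}{\|(\frac\mu4e-w)^-\|_1}\Big(\frac\mu4e-w\Big)^-.\tag{4}$$
The ratio of $l_1$-norms, which makes $e^Tr_c=0$, is the device of [5]. The difference is that $P$ aims at the current level $q$ and at the fixed level $\frac14$, and does not involve $\tau$.

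### 2.4 Algorithmic framework

**Algorithm 1.** Let $0<\varepsilon<1$, $\tau\le\frac1{16}$, $\beta\le\frac12$, and let the starting point lie in $\mathcal N_1(\tau,\beta)$.

- **Step 1.** If $\mu\le\varepsilon\mu_0$, stop.
- **Step 2 (corrector).** While $q<\frac14$, take the step $r_c$ given by (4).
- **Step 3 (predictor).** Take one step of M2 in $\mathcal N_1(\tau,\beta)$, and go to Step 1.

## 3 Analysis of Threshold Runs

### 3.1 Technical lemmas

The first two lemmas are essentially those of [3]. We include proofs to display the dependence on the parameters.

**Lemma 3.1.** *Let $E=\|w^{-1/2}r\|^2$. The step (1) gives the products $w'=w+r+\Delta x\Delta s$, where $e^T(\Delta x\Delta s)=0$ and $\|(\Delta x\Delta s)^-\|_1\le E/4$. If all entries of $w$ and $w+r$ exceed $E/4$, the new point lies in $F^0$.*

*Proof.* The vectors $\Delta x$ and $\Delta s$ are orthogonal, so the positive and negative parts of $\Delta x\Delta s$ have equal $l_1$-norm. Moreover $\Delta x_i\Delta s_i\le r_i^2/(4w_i)$. Under the last hypothesis, $w+tr+t^2\Delta x\Delta s>0$ for $0\le t\le1$, so no coordinate changes sign. ∎

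**Lemma 3.2.** *Let $p\in\{1,2\}$, $0<\gamma\le1$ and $\alpha=\sqrt{\gamma\beta\tau/n}$. From any point of $\mathcal N_p(\tau,\beta)$, the step $r(\alpha,\gamma)$ stays in $\mathcal N_p(\tau,\beta)$ and gives $\mu'\le(1-\alpha/3)\mu$.*

*Proof.* The bound on $\mu'$ follows from (3), because $\gamma\sqrt n\beta\tau=\alpha n\sqrt{\gamma\beta\tau}\le\alpha n/\sqrt8$. Also $\mu'\ge(1-\alpha)\mu\ge\mu/2$.

Put $d=(\tau\mu e-w)^+$. Then
$$E\le\alpha^2n\mu+\frac{\gamma^2\|d\|^2}{(1-\beta)\tau\mu}\le2\gamma\beta\tau\mu,\qquad w+r\ge\tau\mu e-(1-\gamma)d\ge\frac{\tau\mu}2e .$$
So the new point lies in $F^0$, and $(\tau\mu'e-w-r)^+\le(\mu'/\mu)(1-\gamma)d$. Consequently
$$\|(\tau\mu'e-w')^+\|_p\le(1-\gamma)\beta\tau\mu'+E/4\le\beta\tau\mu'.\qquad∎$$

Taking $\gamma=1$ and $\gamma=\beta\tau$, we see that M1 and M2 halve the gap within
$$O\big(\sqrt{n/(\beta\tau)}\big)\quad\text{and}\quad O\big(\sqrt n/(\beta\tau)\big)\tag{5}$$
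steps, respectively.

### 3.2 The linear program

The LP has a few *light* constraints, which approximate a parabola, and many copies of one *heavy* constraint. The first long step sends all light products to the threshold at once. After that, the iterates must follow the parabola closely.

Fix $\tau$ and $n$, and put
$$N=\lceil\log_4(n/\tau)\rceil,\quad \delta=\tfrac12\,4^{-N},\quad g=2N+3,\quad \ell=g+2,\quad h=n-\ell .$$
Assume $n\ge10^4\ell$. Let $\kappa>0$ solve $h\kappa^2=4\ell(1+\kappa)$, and put $\nu=\kappa^2/\ell=4(1+\kappa)/h$. Then
$$\kappa\le\tfrac1{40},\qquad \kappa\sqrt n\le2.03\sqrt\ell,\qquad \delta\le\frac{\tau}{2n}\le\kappa^2.\tag{6}$$

For $z=(\xi,z_0,\dots,z_N)$, let $\sigma(z)\in\mathbb R^g$ list the affine functions
$$z_0\pm\xi,\qquad z_j\pm(z_{j-1}-2^{-j})\quad(1\le j\le N),\qquad 2^{-N}-z_N .$$
Let $Q=\{z:\sigma(z)\ge0\}$ and $\varphi(z)=\sum_{j=1}^N\big(2^{-j}z_{j-1}-\frac12 4^{-j}\big)$.

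**Lemma 3.3.** *The set $Q$ is bounded and contains a point with $\sigma>0$. On $Q$ we have $\varphi\ge\xi^2/2-\delta$. For each $\xi\in[-1,1]$, some point of $Q$ with first coordinate $\xi$ has $\varphi\le\xi^2/2$.*

*Proof.* Downward induction gives $0\le z_j\le2^{-j}$ and $|\xi|\le1$ on $Q$. The point $\xi=0$, $z_j=2^{-j-1}$ has $\sigma>0$. On $Q$,
$$2\varphi=\sum_{j=1}^N\big(z_{j-1}^2-(z_{j-1}-2^{-j})^2\big)\ge z_0^2-z_N^2\ge\xi^2-2\delta .$$
The point with $z_0=|\xi|$ and $z_j=|z_{j-1}-2^{-j}|$ lies in $Q$ and has $2\varphi=\xi^2-z_N^2$. ∎

Let $\hat z$ be the unique minimizer of $\varphi-\nu\sum_i\ln\sigma_i$. By symmetry its first coordinate is zero. Put $\hat\sigma=\sigma(\hat z)$, $\hat x=\nu\hat\sigma^{-1}$ and $\hat\varphi=\varphi(\hat z)$. Stationarity gives
$$\hat x^T\sigma(z)=\varphi(z)-\hat\varphi+g\nu\qquad\text{for all }z.\tag{7}$$
Evaluating (7) at a point of $Q$ with $\varphi\le0$ shows that $\hat\varphi\le g\nu\le\kappa^2$.

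The dual variable is $y=(z,\theta)$. We define $A$ and $c$ through the slack vector $s=c-A^Ty$:
$$
\begin{aligned}
s_i&=\sigma_i(z)-\theta\hat\sigma_i&&(1\le i\le g),\\
s_{g+1}&=\nu\theta,\\
s_{g+2}&=\varphi(z)-\hat\varphi+\kappa\xi+\nu\theta,\\
s_i&=1+\xi+\kappa\theta&&(\ell<i\le n).
\end{aligned}
$$
Since $s$ determines $y$, the matrix $A$ has full row rank. The indices in $G=\{1,\dots,\ell\}$ are light and the others are heavy. Finally, put
$$x(t)=\Big(t\hat x,\ 1-t,\ 1-t,\ \frac{1+\kappa t}{h}\,e\Big),\qquad y(t)=(\hat z,t),\qquad b=Ax(0).$$
Call the resulting problem $\mathrm{LP}(n,\tau)$.

We shall use the quantities
$$\zeta=-\xi-\kappa\theta,\qquad \Psi=\varphi(z)-g\nu\theta,\qquad M=x_G^Ts_G .$$
Each heavy slack equals $1-\zeta$. Since $\kappa^2=(g+2)\nu$, we have $x(0)^Ts=\Psi-(1+\kappa)\zeta+1-\hat\varphi$. Hence, whenever $Ax=b$,
$$x^T(s-s')=\Psi-\Psi'-(1+\kappa)(\zeta-\zeta')\qquad\text{for all }y,y'.\tag{8}$$

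### 3.3 The first step

**Lemma 3.4.** *For $0<t<1$, the pair $(x(t),y(t))$ defines a point of $F^0$. At $t_0=1/(2+\kappa)$ this point is on the central path and has gap $1+\kappa$.*

*Started there, M1, M2 and M3 open with a long step. After any long opening step from this point, $\zeta<0$, the gap exceeds $1$, and every light product is at most $\tau\mu_0$.*

*Proof.* By (7), for every $y$,
$$\dot x^Ts=g\nu+\kappa+(\kappa^2-\ell\nu)\theta=g\nu+\kappa ,$$
where $\dot x=dx(t)/dt$. This does not depend on $y$, so $A\dot x=0$ and $Ax(t)=b$.

The slack vector of $y(t)$ is $((1-t)\hat\sigma,\nu t,\nu t,(1+\kappa t)e)>0$. Every light product equals $\nu t(1-t)$, and every heavy product equals
$$\frac{(1+\kappa t)^2}{h}=\nu t(1-t)+\frac{(1-(2+\kappa)t)^2}{h}.\tag{9}$$
The gap is $1+\kappa(2+\kappa)t$.

By (9), at $t_0$ all products have the same value and the same nonzero derivative. So this point is central, and a step whose right-hand side is a multiple of $w^0$ moves along our line. On the line, $\zeta=-\kappa t$ and the light products are the smallest ones. This proves the last assertion.

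At the central point, $r(\alpha,\gamma)=-\alpha(1-\tau)w^0$. The parameter $t$ would reach $0$ at $\alpha=\kappa/((1+\kappa)(1-\tau))<1$. Thus a step after which all products exceed $\tau\mu$ could be lengthened, and M1–M3 open with a long step. ∎

### 3.4 The later steps

**Lemma 3.5.**

(a) *If $s_G\ge0$ and $a\ge\kappa$, then $\Psi\ge a\zeta-a^2/2-\delta$.*

(b) *For each $\zeta\in[4\kappa,1]$ there is a dual feasible point with this value of $\zeta$ and with $\Psi\le\zeta^2/2$.*

*Proof.* (a) We have $\theta\ge0$, and hence $z\in Q$. By Lemma 3.3,
$$\Psi\ge-a\xi-\frac{a^2}2-\delta-g\nu\theta=a\zeta-\frac{a^2}2-\delta+(a\kappa-g\nu)\theta .$$
The last term is nonnegative, since $a\kappa\ge\kappa^2\ge g\nu$.

(b) Take $\theta=0$ and the point of Lemma 3.3 with $\xi=-\zeta$. The only slack left to check is $s_{g+2}\ge\zeta^2/2-\delta-\kappa^2-\kappa\zeta\ge3\kappa^2-\delta\ge0$. ∎

**Lemma 3.6.** *Let $x$ be primal feasible. If $y',y''$ have nonnegative light slacks and $\zeta',\zeta''\in[4\kappa,1]$, then*
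$$(\zeta'-\zeta'')^2\le4x_G^T(s'_G+s''_G)+8\delta .$$

*Proof.* Let $\bar y$ be the midpoint of $y'$ and $y''$. Let $y^*$ be the point of Lemma 3.5(b) with $\zeta^*=\bar\zeta$. These two points have the same heavy slacks, so (8) gives $\bar\Psi-\Psi^*\le x_G^T\bar s_G$. On the other hand, Lemma 3.5(a) with $a=\zeta'$ and $a=\zeta''$ gives
$$\bar\Psi-\Psi^*\ge\frac{\zeta'^2+\zeta''^2}4-\delta-\frac{\bar\zeta^2}2=\frac{(\zeta'-\zeta'')^2}8-\delta.\qquad∎$$

The next lemma shows that $\zeta$ nearly determines the gap when $M$ is small. Write $\tilde\zeta=\max\{\zeta,4\kappa\}$.

**Lemma 3.7.** *At a point of $F^0$, let $d=\sqrt{M+\delta}$. Then*
$$x^Ts\ge(1-\tilde\zeta)^2-\tfrac32d .$$
*If $x^Ts\le1+\kappa$, then also $x^Ts\le(1-\tilde\zeta)^2+9\kappa+3d$.*

*Proof.* Let $\eta=\sum_{i>\ell}x_i$, so that $x^Ts=(1-\zeta)\eta+M$. For $\zeta'\in[4\kappa,1]$, apply (8) to the point $y'$ of Lemma 3.5(b), and use Lemma 3.5(a) with $a=\tilde\zeta$. This yields
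$$(1+\kappa-\eta-\tilde\zeta)(\zeta'-\zeta)\le d^2+\tfrac12(\zeta'-\tilde\zeta)^2.\tag{10}$$

If $\tilde\zeta+d\le1$, the choice $\zeta'=\tilde\zeta+d$ gives $\eta\ge1-\tilde\zeta-\frac32d$. Otherwise this inequality is trivial. The lower bound follows from $x^Ts\ge(1-\tilde\zeta)\eta$.

If $\zeta\ge4\kappa+d$, then $M\le d^2\le d$, and the choice $\zeta'=\zeta-d$ in (10) gives $\eta\le1-\zeta+\kappa+\frac32d$. This proves the upper bound in this case. If $\zeta<4\kappa+d$, then
$$x^Ts\le1+\kappa\le(1-\tilde\zeta)^2+2\tilde\zeta+\kappa\le(1-\tilde\zeta)^2+9\kappa+2d.\qquad∎$$

For the rest of this section, consider a threshold run that starts at the central point of Lemma 3.4 and opens with a long step. Put
$$\lambda=\tau\mu_0=\frac{\tau(1+\kappa)}n,\qquad \Lambda_k=1+\beta\gamma_k,\qquad v^k=\frac{s^{k+1}-s^k}{s^k}.$$
By (6), $\delta\le\lambda/2$.

**Lemma 3.8.** *For every $k\ge1$ the following hold.*

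(a) $M_1\le\ell\lambda$ *and* $M_{k+1}\le\ell\lambda\max_{1\le j\le k}\Lambda_j^2$.

(b) $\sum_{i\in G}w_i^k(v_i^k)^2\le M_k-M_{k+1}+2\Lambda_k\,\beta\gamma_k\,\ell^{1-1/p}\lambda$.

(c) $\tilde\zeta_{k+1}-\tilde\zeta_k\le4\sqrt{\Lambda_k(M_k+\delta)}$.

(d) $n(\mu_k-\mu_{k+1})\le9\kappa+13\Lambda_k\sqrt{M_k+\delta}$.

*Proof.* Drop the index $k$ from vectors and put $u=\Delta x/x$. The numbers $1+u_i$ and $1+v_i$ are positive, and by (2) their sum is
$$2+\frac{r_i}{w_i}\le2+\frac{\gamma_k\beta}{1-\beta}\le2\Lambda_k .$$
Hence $1+v_i\le2\Lambda_k$, and the new product $w_i'=w_i(1+u_i)(1+v_i)$ is at most $\Lambda_k^2w_i$.

(a) If $w_i\ge\tau\mu_k$, then $r_i\le0$, so $w_i'\le w_i$. If $w_i<\tau\mu_k$, then $w_i'\le\Lambda_k^2\lambda$. Now use Lemma 3.4 and induction.

(b) Substituting $u_i=r_i/w_i-v_i$ gives
$$w_iv_i^2=w_i-w_i'+r_i(1+v_i)\le w_i-w_i'+2\Lambda_kr_i^+ .$$
Sum over $G$. By (2) and Hölder's inequality, $\sum_{i\in G}r_i^+\le\gamma_k\ell^{1-1/p}\beta\lambda$.

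(c) If $\tilde\zeta_{k+1}>\tilde\zeta_k$, the segment from $y^k$ to $y^{k+1}$ contains points at which $\zeta$ takes these two values. Their light slacks lie between $0$ and $2\Lambda_ks_G^k$. Apply Lemma 3.6 with $x=x^k$.

(d) By Lemma 3.7, the decrease of the gap is at most
$$2(\tilde\zeta_{k+1}-\tilde\zeta_k)^++9\kappa+3\sqrt{M_k+\delta}+\tfrac32\sqrt{M_{k+1}+\delta}.$$
Now use (c) and $M_{k+1}\le\Lambda_k^2M_k$. ∎

**Lemma 3.9.** *Let $V_k=\max_{i\in G}|v_i^k|$. If $0.15\le\zeta_k\le0.25$ and $2(M_k+\delta)<1/400$, then*
$$|\zeta_{k+1}-\zeta_k|\le V_k\sqrt{2(M_k+\delta)} .$$

*Proof.* We may assume that $\Delta\zeta=\zeta_{k+1}-\zeta_k\ne0$. Put $t=\min\{1/V_k,\ 1/(20|\Delta\zeta|)\}$. The two points $y^k\pm t(y^{k+1}-y^k)$ have nonnegative light slacks, and their values of $\zeta$ lie in $[0.1,0.3]\subset[4\kappa,1]$. Lemma 3.6 with $x=x^k$ gives
$$t|\Delta\zeta|\le\sqrt{2(M_k+\delta)}<\tfrac1{20}.$$
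Therefore $t=1/V_k$, and the claim follows. ∎

## 4 Analysis of the Algorithm

In this section the LP is arbitrary and $\tau\le\frac1{16}$.

### 4.1 Predictor step

**Lemma 4.1.** *The step size in Step 3 satisfies $\bar\alpha\ge1/(3\sqrt n)$. The step multiplies $\mu$ by $1-(1-\tau)\bar\alpha$, and the new point has $q\ge\tau$ and $D\le2\bar\alpha^2n$.*

*Proof.* Before the step $q\ge\frac14$, so $w\ge\frac\mu8e$ and $D\le\frac18$. Thus $r(\alpha,\sqrt n\alpha)=\alpha(\tau\mu e-w)$ and $E\le\alpha^2n\mu$. By Lemma 3.1,
$$w'=(1-\alpha)w+\alpha\tau\mu e+\Delta x\Delta s,\qquad \mu'=(1-\alpha+\alpha\tau)\mu,$$
and $\|(\Delta x\Delta s)^-\|_1\le\alpha^2n\mu/4$.

For $\alpha\le1/(3\sqrt n)$, each new product is at least
$$\frac{(1-\alpha)\mu}8+\alpha\tau\mu-\frac\mu{36}\ \ge\ \frac{(1-\alpha)\mu}{16}+\alpha\tau\mu\ \ge\ \tau\mu'.$$
So these steps are admissible. The predicted point lies in $\mathcal N_1(\tau,\frac12)$, which means $q\ge\tau$.

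Finally, $\frac{\mu'}4e-w'\le(1-\bar\alpha)(\frac\mu4e-w)^+-(\Delta x\Delta s)^-$. If $\bar\alpha\le\frac12$, the new deficit is therefore at most $\frac18+\frac12\bar\alpha^2n\le2\bar\alpha^2n$. If $\bar\alpha>\frac12$, it is at most $n/4\le\bar\alpha^2n$. ∎

### 4.2 Corrector step

**Lemma 4.2.** *If $q<\frac14$, the step (4) gives a point of $F^0$ with the same gap and with*
$$q'\ge q+\omega\big(\tfrac14-q\big),\qquad D'\le(1-\omega)D .$$

*Proof.* By scaling, assume $\mu=1$. Then $w\ge\frac q2e$. Since $D>\frac18$, we have $\omega<\frac14$. Moreover,
$$\|P\|_1=(1-\omega)\frac q2+\omega D\le D,\qquad \|P\|\le\frac q2+\omega\sqrt{D/4}=\frac{2q}3 .$$

Let $T=\|(\frac14e-w)^-\|_1=\frac34n+D$. The negative part of $r_c$ contributes at most $\|P\|_1^2/T$ to $E$. On the support of $P$ we have $w_i<\frac14$, so the Cauchy–Schwarz inequality gives $\|P\|_1^2\le\frac n4\|w^{-1/2}P\|^2$. Hence
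$$\frac E4\le\frac13\|w^{-1/2}P\|^2\le\frac13\cdot\frac2q\cdot\frac{4q^2}9=\frac{8q}{27}<(1-\omega)\frac q2.\tag{11}$$

If $w_i\ge\frac14$, then $(w+r_c)_i\ge\frac14$, because $\|P\|_1\le T$. If $w_i<\frac14$, then
$$(w+r_c)_i=(1-\omega)\max\{w_i,q\}+\frac\omega4 .$$
So $w+r_c\ge\bar qe$, where $\bar q=q+\omega(\frac14-q)$.

By Lemma 3.1 and (11), the new point lies in $F^0$ and $\|(\bar qe-w')^+\|_1\le E/4\le\bar q/2$. Thus $q'\ge\bar q$. In the same way, $D'\le D-\|P\|_1+E/4\le(1-\omega)D$. ∎

**Lemma 4.3.** *Started at a point with $q\ge\tau$ and deficit $D_0$, Step 2 takes at most $26\sqrt{D_0}\ln\tau^{-1}$ steps.*

*Proof.* We may assume $D_0>\frac18$. By Lemma 4.2, $q$ increases and $D$ decreases.

While $q\le\frac18$, each step multiplies $q$ by at least $1+1/(24\sqrt{D_0})$. There are at most $1+26\sqrt{D_0}\ln\frac1{8\tau}$ such steps.

While $\frac18<q<\frac14$, we have $D'\le D-\sqrt D/24$, so $\sqrt{D'}\le\sqrt D-\frac1{48}$. There are at most $48\sqrt{D_0}$ such steps.

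The bound follows from $(26\ln8-48)\sqrt{D_0}>1$. ∎

## 5 Iteration Complexity

**Theorem 5.1.** *Let $0<\tau\le\frac14$, $\ell=2\lceil\log_4(n/\tau)\rceil+5$ and $n\ge10^4\ell$. Let $0<\beta\le\frac12$ and $1\le p\le\infty$. Consider a threshold run in $\mathcal N_p(\tau,\beta)$ on $\mathrm{LP}(n,\tau)$ that starts at the central point of Lemma 3.4 and opens with a long step. Let $K$ be the first index with $\mu_K\le\mu_0/2$, and put*
$$\Gamma=\sum_{k=1}^{K-1}\gamma_k,\qquad \Lambda=1+\beta\max_{1\le k<K}\gamma_k .$$
*Then*
$$K\big(\ell+\beta\,\ell^{1-1/p}\,\Gamma\big)\ \ge\ \frac{n}{10^4\,\tau\,\ell\,\Lambda^3}.\tag{12}$$

*Proof.* By Lemma 3.4, $K\ge2$. If $\Lambda^3\ell\lambda>1/8000$, the right side of (12) is less than $1$. So assume $\Lambda^3\ell\lambda\le1/8000$. By Lemma 3.8(a), for $1\le k\le K$,
$$M_k+\delta\le\tfrac54\Lambda^2\ell\lambda\le\frac1{6400\,\Lambda}.\tag{13}$$

We first show that the run crosses the interval in which Lemma 3.9 applies. By Lemma 3.7 and (13),
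$$(1-\tilde\zeta_K)^2\le\frac{1+\kappa}2+\frac3{160}<\frac9{16},$$
so $\zeta_K>0.25$. On the other hand, $\zeta_1<0$.

Let $k_1$ be the first index with $\zeta_{k_1}>0.25$, and let $k_0\ge1$ be the last index before $k_1$ with $\zeta_{k_0}<0.15$. By Lemma 3.8(c) and (13), $\zeta_{k_0+1}\le0.2$. The steps with $k_0<k<k_1$ therefore increase $\zeta$ by at least $1/20$ in total, and Lemma 3.9 applies to each of them. By (13) and the Cauchy–Schwarz inequality,
$$\frac1{400}\le3\Lambda^2\ell\lambda\,K\sum_{k=1}^{K-1}V_k^2.\tag{14}$$

For $k<K$, every product satisfies $w_i^k\ge(1-\beta)\tau\mu_k\ge\lambda/4$. Sum Lemma 3.8(b) over $k$. The terms $M_k-M_{k+1}$ telescope, and $M_1\le\ell\lambda$. We obtain
$$\sum_{k=1}^{K-1}V_k^2\le4\ell+8\Lambda\beta\ell^{1-1/p}\Gamma\le8\Lambda\big(\ell+\beta\ell^{1-1/p}\Gamma\big).$$
Substituting this in (14) and using $9600(1+\kappa)<10^4$ gives (12). ∎

**Corollary 5.2.** *Let $\tau,\beta,n,\ell$ be as in Theorem 5.1, and let $p\in\{1,2\}$. Let $K$ be the number of Newton steps needed to halve the gap on $\mathrm{LP}(n,\tau)$ from the central point of Lemma 3.4.*

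(a) *For M1,*
$$K=\Omega\Big(\min\Big\{\frac n{\tau\ell^2},\ \ell^{-3/4}\sqrt{\frac n{\beta\tau}}\Big\}\Big).$$

(b) *If $\tau\ell^2\le10^{-8}$, then for M2,*
$$K=\Omega\Big(\ell^{-7/2}\min\Big\{\frac n\tau,\ \frac{\sqrt n}{\beta\tau}\Big\}\Big).$$

(c) *If $\tau\ell^2\le10^{-8}$, then for M3,*
$$K=\Omega\Big(\ell^{-7/2}\min\Big\{\frac n\tau,\ \sqrt{\frac n{\beta\tau}}\Big\}\Big).$$

*In particular, for fixed $\beta$, the bounds (5) are tight up to powers of $\ell$ under the respective hypotheses.*

*Proof.* By Lemma 3.4, Theorem 5.1 applies to all three methods. For M1 we have $\Lambda\le\frac32$ and $\Gamma\le K$, which gives (a).

For M2 and M3, we show by induction that $\gamma_k\le120\sqrt\ell$ for $1\le k<K$. Corrector steps have $\gamma_k=1$, so consider a step with $\gamma_k=\sqrt n\alpha_k$. By the induction hypothesis, $\Lambda_j\le61\sqrt\ell$ for $1\le j<k$. Lemma 3.8(a) then gives
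$$n(M_k+\delta)\le3900\,\tau\ell^2<10^{-4}.$$
Since $n\mu_k>\frac12$, (3) shows that the gap decreases by at least $\frac5{16}\alpha_k$. By Lemma 3.8(d) and (6),
$$\gamma_k\le59\sqrt\ell+42(1+\gamma_k)\sqrt{n(M_k+\delta)}\le59\sqrt\ell+\tfrac12(1+\gamma_k).$$
This completes the induction, and so $\Lambda\le61\sqrt\ell$.

For M2, (3) gives $\sum_{k=1}^{K-2}\alpha_k\le\frac85\ln2$, so $\Gamma\le3\sqrt n$. Then (12) yields $K(1+\beta\sqrt n)=\Omega(n\tau^{-1}\ell^{-7/2})$, which is (b).

For M3 we have $\Gamma\le120\sqrt\ell K$. Then (12) yields $K(1+\beta K)=\Omega(n\tau^{-1}\ell^{-7/2})$, which implies (c). ∎

**Theorem 5.3.** *Let $0<\tau\le\frac1{16}$ and $0<\beta\le\frac12$. On every LP, and from every starting point in $\mathcal N_1(\tau,\beta)$, Algorithm 1 stops after at most*
$$42\sqrt n\,\ln\tau^{-1}\,\big(1+\ln\varepsilon^{-1}\big)$$
*Newton steps, counting predictors and correctors. The gap never increases, and all iterates lie in $\mathcal N_1(\tau,\frac12)$.*

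*Proof.* The last two assertions follow from Lemmas 4.1 and 4.2.

Since $D\le n/4$, the first execution of Step 2 takes at most $13\sqrt n\ln\tau^{-1}$ steps. By Lemmas 4.1 and 4.3, a predictor of size $\bar\alpha$ together with the correctors that follow it takes at most
$$1+26\sqrt{2n}\,\bar\alpha\ln\tau^{-1}\le39\sqrt n\,\bar\alpha\ln\tau^{-1}$$
steps.

Each predictor multiplies $\mu$ by at most $e^{-15\bar\alpha/16}$. So the sizes of all predictors except the last sum to at most $\frac{16}{15}\ln\varepsilon^{-1}$. No corrector follows the last predictor. Adding these counts proves the bound. ∎

**Remark 1.** Fix $\beta$, let $\tau\to0$, and take $n=\lceil2\cdot10^4\log_2\tau^{-1}\rceil$. Then all the hypotheses above hold. To halve the gap from a point on the central path:

- M1 and M3 need at least $\tau^{-1/2+o(1)}=2^{\Omega(n)}$ steps;
- M2 needs $\tau^{-1+o(1)}$ steps;
- Algorithm 1, which takes the same first step as M3, needs $O(n^{3/2})$ steps.

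**Remark 2.** Inequality (12) implies $K^2\Lambda^4\ge n/(10^4\tau\ell^2)$. In the setting of Remark 1, a run covered by Theorem 5.1 can therefore be polylogarithmic in $1/\tau$ only if some weight is at least $\tau^{-1/4+o(1)}$. The largest-step corrector of [5] has no a priori bound that excludes such weights. We do not know its worst-case dependence on $\tau$.

**Remark 3.** The long opening step is needed only because the run starts on the central path. The line of Lemma 3.4 contains a point whose light products equal $\tau\mu$, and this point lies in every $\mathcal N_p(\tau,\beta)$. Prepending the opening step shows that every threshold run that halves the gap from this point in $K$ steps satisfies (12) with $K+1$ in place of $K$. Here $\Gamma$ and $\Lambda$ are taken over all its steps, and the step sizes are arbitrary.

## 6 Conclusion

For the Ai–Zhang direction and its $\sqrt n$-weighted variant, the worst-case cost of widening the neighborhood is polynomial in $1/\tau$. For fixed $\beta$, and in the parameter ranges of Corollary 5.2, the exponents are $1/2$ and $1$. The cause is that $\tau$ serves both as the width of the neighborhood and as the centering target. A gap-preserving corrector that separates these two roles keeps the long predictor steps and makes the dependence logarithmic.

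The lower bounds concern one halving of the gap. Their constants are large, so they do not predict behavior on small test problems. Second-order steps and separate primal and dual step sizes need not satisfy (2). It remains open whether one corrector per predictor, such as the largest-step corrector of [5], can give the bound of Theorem 5.3.
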